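# A CUBE-ROOT LAW FOR COMPOSITE OPTIMIZATION UNDER GRADIENT-DEPENDENT CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the gradient complexity of convex composite optimization in the 1-norm, when the smooth part has curvature at most $\ell(\|\nabla f(x)\|_\infty)$ and a locally stable Hessian. This setting contains the Lasso, sparse logistic regression, the graphical Lasso, regularized Poisson likelihood, and D-optimal design. Let $\tau_\star$ be the norm of the smooth gradient at a solution and $R$ the initial distance. In Euclidean geometry, the optimal leading term is the square root of $\ell(\tau_\star)R^2/\varepsilon$. We show that in the 1-norm it is a cube root. For self-concordant $f$ on $\mathbb R^n$ and any known convex regularizer, a deterministic method uses $O(T+(\ell(\tau_\star)R^2\log^2 n/\varepsilon)^{1/3})$ gradients, with $T$ independent of $\varepsilon$. The required initial-gap condition is automatic for subquadratic $\ell$. A lower bound matches the leading term up to a universal constant, including the power of $\log n$. For logarithmically homogeneous $\nu$-barriers on the simplex, a penalized variant needs no initial-gap condition and uses $O(\nu\log n+(\nu\log n)^{2/3}\varepsilon^{-1/3})$ gradients. This leading term is also optimal.

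**Keywords** composite optimization, gradient-dependent smoothness, self-concordance, oracle complexity

## 1 INTRODUCTION

We consider the problem

$$\min_{x\in\mathbb R^n} F(x):=f(x)+h(x),$$

in which $f$ is a convex function accessed through its gradient and $h$ is a known proper closed convex function. The curvature of $f$ may be unbounded, but it is controlled by a function $\ell$ of the gradient norm. Anonymous (2026) showed that the relevant scale for this problem is $\ell(\tau_\star)$, where $\tau_\star$ is the norm of $\nabla f$ at a minimizer. With Euclidean norms, that paper obtains the complexity $O(T+\sqrt{\ell(\tau_\star)R^2/\varepsilon})$ and a matching lower bound for the leading term.

In many standard models, $\tau_\star$ is nonzero because of a 1-norm penalty or a simplex constraint. The optimality conditions then bound the *largest entry* of $\nabla f(x^\star)$, and its Euclidean norm can be $\sqrt n$ times larger. It is therefore natural to measure distances in the 1-norm and gradients in the maximum norm. These models also have stable Hessians, since they are quadratic, self-concordant, or quasi-self-concordant. We ask how many gradients such problems require.

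Hessian stability cannot improve the Euclidean rate, because the hard instances there are quadratic. The 1-norm alone does not improve the exponent either: for general $L$-smooth functions in high dimension, an error of order $LR^2/(k^2\log k)$ after $k$ queries is unavoidable (Guzmán & Nemirovski, 2015). We show that the two properties together give the rate $k^{-3}$.

The method localizes a solution by nested convex sets and probes the Hessian in the directions of their centers. Over $k$ probes it gains three factors of $k^{-1/2}$, up to logarithms. Consecutive centers are close, a typical new direction captures only a small part of each column of the Hessian's square root, and the unexplained residuals are orthogonal and shrink when averaged. This gives an error of $k^{-3/2}$ in the local norm and $k^{-3}$ in the objective.

Table 1: Gradient evaluations sufficient for an objective gap of $\varepsilon$. Each $T$ is independent of $\varepsilon$. The first row uses Euclidean parameters and the others use the 1-norm. Here $\nu$ is the barrier parameter and $\omega$ is the oscillation of $h$ on the simplex.

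| Work | Problem class | Complexity |
|---|---|---|
| Anonymous (2026) | general $\ell$ | $O(T+(\ell(\tau_\star)R^2/\varepsilon)^{1/2})$ |
| Nesterov (2005); Tseng (2008) | $\ell\equiv L$ | $O((LR^2\log n/\varepsilon)^{1/2})$ |
| Karmarkar et al. (2026) | zero-residual least squares on the simplex | $\widetilde O((L/\varepsilon)^{1/3})$ |
| **Theorem 10** | general $\ell$, self-concordant $f$ | $O(T+(\ell(\tau_\star)R^2\log^2 n/\varepsilon)^{1/3})$ |
| Zhao & Freund (2023) | barrier with regularizer | $O(T+(\nu+\omega)^2/\varepsilon)$ |
| Cohen et al. (2019); Zhao (2022) | D-optimal design, Poisson likelihood | $O(\nu\log n/\varepsilon)$ |
| **Corollary 14** | barrier with regularizer | $O(T+((\nu+\omega)^2\log^2 n/\varepsilon)^{1/3})$ |

**Contributions.**

(1) We give an online rule for choosing points in nested convex subsets of a 1-norm ball of radius $R$. The square function of the resulting path has 1-norm at most $(1+\log n)R$.

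(2) From this rule we build a gradient method with cube-root complexity for arbitrary $h$. It uses no values of $f$ and does not know $\tau_\star$. Under quadratic growth, its complexity scales with the cube root of the condition number.

(3) For self-concordant functions with quadratically growing $\ell$, we remove the initial-gap condition at a polynomial additive cost. This yields data-independent bounds for Poisson likelihood and D-optimal design.

(4) We prove matching lower bounds for deterministic methods, both for self-concordant functions with any given $\ell$ and for barriers. No logarithmic gap remains in the leading terms.

**Related work.** Gradient-dependent smoothness originates with Zhang et al. (2020) and Li et al. (2023). Tyurin (2026) and Rudomanov et al. (2026) study its Euclidean complexity when $h=0$. From Anonymous (2026) we take the scale $\ell(\tau_\star)$, the centering of the gradient at a solution, and the use of a linear term to prescribe $\tau_\star$ in lower bounds.

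For barrier objectives, Frank–Wolfe and multiplicative gradient methods have data-independent rates of order $1/k$ (Cohen et al., 2019; Zhao, 2022; Zhao & Freund, 2023; Chu & Li, 2026). Relative smoothness alone does not permit acceleration (Dragomir et al., 2022; Aguirre & Ostrovskii, 2026).

The closest precursor of our exponent is the work of Karmarkar et al. (2026). They solve bilinear games between a simplex and a Euclidean ball with $\widetilde O(\varepsilon^{-2/3})$ matrix–vector products, nearly matching the lower bound of Kornowski & Shamir (2025). Squaring the residual gives the third row of Table 1. Their method also learns a matrix while following an entropic path. We treat nonquadratic $f$ and arbitrary $h$, and we identify the logarithmic factor. Bullins et al. (2026) and Loginov et al. (2026) study 1-norm balls under *Euclidean* regularity, and the exponent $k^{-3}$ appears in the latter paper. The Euclidean smoothness constant is the largest eigenvalue of the Hessian, which can be $n$ times the largest diagonal entry used here.

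Our outer scheme draws on level methods (Ben-Tal & Nemirovski, 2005) and contracting Newton steps (Doikov & Nesterov, 2020). The centering potential is modeled on pathwise martingale inequalities (Acciaio et al., 2013; Foster et al., 2018). The lower bound combines the classical quadratic chain (Nesterov, 2018) with a vertex argument in the style of Beck & Fiala (1981).

## 2 LOCALIZATION AND CENTERING IN THE 1-NORM

Let $n\ge2$ and $\Lambda:=1+\log n$. The function $f$ is convex and twice continuously differentiable on an open convex set $\Omega$, and equals $+\infty$ elsewhere. We write

$$\|d\|_x:=\langle\nabla^2f(x)d,d\rangle^{1/2},\qquad D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

**Assumption 1 (Gradient-dependent curvature).** For a continuous nondecreasing $\ell:[0,\infty)\to(0,\infty)$, we have $\max_i\partial_{ii}^2f(x)\le\ell(\|\nabla f(x)\|_\infty)$ on $\Omega$.

Since the Hessian is positive semidefinite, this bounds all its entries in absolute value. In particular, $\|d\|_x^2\le\ell(\|\nabla f(x)\|_\infty)\|d\|_1^2$.

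**Assumption 2 (Hessian stability).** There are $M_0,M_1\ge0$ with the following property. If $x\in\Omega$ and $\sigma:=M_0\|d\|_x+M_1\|d\|_1<1$, then $x+d\in\Omega$ and

$$(1-\sigma)^2\nabla^2f(x)\preceq\nabla^2f(x+d)\preceq(1-\sigma)^{-2}\nabla^2f(x).$$

Quadratics have $(M_0,M_1)=(0,0)$. Standard self-concordant functions have $(M_0,M_1)=(1,0)$ (Nesterov & Nemirovskii, 1994, Theorem 2.1.1). Logistic regression with features in $[-1,1]$ has $(M_0,M_1)=(0,1/2)$, because its Hessian changes by a factor of at most $e^{\|d\|_1}$ (Bach, 2010).

We are given $x_0\in\operatorname{dom}F$ and positive numbers $R,\Delta_0$ such that some minimizer $x^\star\in\Omega$ satisfies

$$\|x_0-x^\star\|_1\le R,\qquad F(x_0)-F^\star\le\Delta_0. \tag{1}$$

Set $g_\star:=\nabla f(x^\star)$ and $\tau_\star:=\|g_\star\|_\infty$. Optimality gives $-g_\star\in\partial h(x^\star)$.

Complexity means the number of oracle calls to $f$. Auxiliary convex problems built from $h$ and past oracle answers are solved exactly and are not counted. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal. Appendix A contains the proofs.

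Stability lets us compare $f$ with its local quadratic model.

**Lemma 3.** *Let $x\in\Omega$, $d\in\mathbb R^n$, and $\sigma=M_0\|d\|_x+M_1\|d\|_1$.*

*(a) If $x+d\in\Omega$, then $D_f(x+d,x)\ge\|d\|_x^2/(4\max\{1,\sigma\})$.*

*(b) If $\sigma\le1/4$, then $D_f(x+d,x)\le\|d\|_x^2$, and for every $d'$,*

$$|\langle\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d,\,d'\rangle|\le4\sigma\|d\|_x\|d'\|_x.$$

The next lemma is a maximum-norm counterpart of the localization theorem of Anonymous (2026). Define $Q(s):=s^2/(2\ell(\tau_\star+2s))$ for $s>0$.

**Lemma 4.** *If $F(x)-F^\star<Q(s)$, then $\|\nabla f(x)-g_\star\|_\infty<s$. Hence $\max_i\partial^2_{ii}f(x)\le\ell(\tau_\star+s)$.*

In particular, $g_\star$ does not depend on the choice of minimizer.

We now introduce the centering rule. For scalars $u\in\mathbb R$ and $w\ge1/n$, let

$$U(u,w):=\begin{cases}|u|\log(nw)+\dfrac{u^2}{2w}-\dfrac w2,&|u|\le w,\\[4pt]|u|\log(n|u|),&|u|\ge w.\end{cases}$$

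For vectors, $U(u,w)$ denotes the sum over coordinates. Let $B=\{z:\|z-c\|_1\le R\}$, and suppose that nonempty closed convex sets $B=C_0\supseteq C_1\supseteq\cdots$ arrive one at a time. Starting from $z_0=c$ and $w_0=\mathbf 1/n$, define the *centers* by

$$z_t:=\operatorname*{arg\,min}_{z\in C_t}U\Big(\frac{z-c}R,\,w_{t-1}\Big),\qquad w_{t,i}:=\max\Big\{w_{t-1,i},\frac{|z_{t,i}-c_i|}R\Big\}. \tag{2}$$

**Theorem 5.** *For every nested sequence and every $T\ge1$, the centers satisfy*

$$\sum_{i=1}^n\Big(\sum_{t=1}^T(z_{t,i}-z_{t-1,i})^2\Big)^{1/2}\le\Lambda R.$$

The usual analysis of a level method bounds $\sum_t\|z_t-z_{t-1}\|_1^2$. Theorem 5 takes the two norms in the opposite order, which allows us to use each diagonal entry of the Hessian separately.

## 3 A GRADIENT METHOD WITH CUBE-ROOT COMPLEXITY

The method runs in phases, each of which halves a bound on the objective gap. We first treat convex objectives and then add a growth condition.

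### 3.1 Convex objectives

A phase has a target gap $\delta$ and a ball $B$ with center $c$ and radius $R$. Its parameters are

$$K_\delta:=1+2M_1R+M_0^2\delta,\qquad\theta:=\frac18\sqrt{\frac\delta{K_\delta}},\qquad\gamma:=\frac{\delta}{32\theta}. \tag{3}$$

The phase is divided into *rounds*. During a round the base point $x$ is fixed, and we use the convex model

$$\psi(z):=\langle\nabla f(x),z-x\rangle+h(z)-h(x).$$

We number the centers within the round as $z_1,z_2,\dots$ and put $d_t:=z_t-x$. One gradient call approximates $\nabla^2f(x)d_t$ by

$$y_t:=\frac{\nabla f(x+\eta_td_t)-\nabla f(x)}{\eta_t}.$$

With $R_x:=R+\|x-c\|_1$ and $G:=R_x\sqrt{\ell(\|\nabla f(x)\|_\infty)}$, the step $\eta_t$ is the largest number in $(0,1]$ such that

$$\eta_t(M_0G+M_1R_x)\le\min\Big\{\frac14,\frac{\gamma^2}{8t^2G^2}\Big\}. \tag{4}$$

These probes define a symmetric $t\times t$ matrix and a seminorm:

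$$(\widehat\Gamma_t)_{sr}:=\langle y_{\max\{s,r\}},d_{\min\{s,r\}}\rangle+2\gamma^2\,\mathbb 1_{s=r},\qquad p_t(d):=\max_{\zeta^\top\widehat\Gamma_t\zeta\le1}\ \sum_{s\le t}\zeta_s\langle y_s,d\rangle .$$

We set $p_0:=0$. The value $p_t(d)$ estimates the part of $\|d\|_x$ revealed by the first $t$ probes.

**Algorithm 1** One phase of the cube-root method

**Require:** a ball $B$, a point $x\in B\cap\operatorname{dom}F$, and $\delta>0$

1. Set $C\leftarrow B$ and initialize the centering rule (2).
2. Start a round: query $\nabla f(x)$, form $\psi$, discard earlier probes, and set $t\leftarrow1$.
3. Set $C\leftarrow C\cap\{z:\psi(z)+\theta p_{t-1}(z-x)\le-2\delta/3\}$. If $C=\emptyset$, **return** $x$.
4. Let $z_t$ be the center of $C$ given by (2). Compute $y_t$, $\widehat\Gamma_t$, and $p_t$.
5. Minimize $\sum_{s\le t}\lambda_s\psi(z_s)+\theta\rho$ over probability vectors $\lambda\in\mathbb R^t$, where $\rho:=(\lambda^\top\widehat\Gamma_t\lambda)^{1/2}$.
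6. If the minimum exceeds $-\delta/4$, *reject*: set $t\leftarrow t+1$ and go to line 3.
7. Set $\alpha\leftarrow2\theta^2/(\delta+4\theta\rho)$ and $x\leftarrow x+\alpha\sum_s\lambda_sd_s$. Go to line 2.

The set $C$ and the weights $w$ carry over between rounds, so all rounds of a phase share the bound of Theorem 5. We first check that the cuts are valid and that accepted steps make progress.

**Lemma 6.** *In every round the following statements hold.*

*(a) With $\Gamma_t:=(\langle\nabla^2f(x)d_s,d_r\rangle)_{s,r\le t}$, we have $\Gamma_t+\gamma^2I\preceq\widehat\Gamma_t\preceq\Gamma_t+3\gamma^2I$.*

*(b) If $F(x)-F^\star\ge\delta$, then every minimizer in $B$ satisfies the cut in line 3.*

*(c) Line 7 keeps $x$ in $B\cap\operatorname{dom}F$ and decreases $F$ by at least $\delta/(256K_\delta)$.*

The cube root comes from the next lemma. It shows that a long round forces the centers to move.

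**Lemma 7.** *Suppose that $\max_i\partial_{ii}^2f(x)\le L$ at the base point and that line 6 rejects at step $t\ge2$. Then*

$$(t-1)^3\le\frac{L\Sigma^2}{4K_\delta\delta},\qquad\text{where}\quad\Sigma:=\sum_{i=1}^n\Big(\sum_{s=2}^t(z_{s,i}-z_{s-1,i})^2\Big)^{1/2}.$$

**Proposition 8.** *Suppose that $B$ contains a minimizer, the input has gap at most $2\delta$, and $\max_i\partial_{ii}^2f\le L$ at every base point. Then Algorithm 1 returns a point with gap less than $\delta$. The number of gradient calls is at most*

$$1539K_\delta+41\Big(\frac{K_\delta LR^2\Lambda^2}{\delta}\Big)^{1/3}. \tag{5}$$

**Remark 9.** The proofs use $x\in B$ only to obtain $M_1\|z-x\|_1\le2M_1R$ for $z\in B$. When $M_1=0$, Proposition 8 therefore allows base points outside $B$. It also allows extra moves between rounds that do not increase $F$, with their oracle cost counted separately.

For $\varepsilon<\Delta_0$, the *full method* takes $B$ centered at $x_0$ with radius $R$. It runs Algorithm 1 with $\delta_j=2^{-j}\Delta_0$ for $j=1,\dots,\lceil\log_2(\Delta_0/\varepsilon)\rceil$, starting from $x_0$ and passing each output to the next phase.

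**Theorem 10.** *Let Assumptions 1 and 2 hold, and suppose that $\Delta_0<\sup_sQ(s)$. The full method reaches $F(x)-F^\star\le\varepsilon$ with*

$$N_\varepsilon=O\bigg(T_\ell\log^{2/3}n+\Big(\frac{(1+M_1R)\,\ell(\tau_\star)R^2\log^2n}{\varepsilon}\Big)^{1/3}\bigg)$$

*gradient calls. The constant $T_\ell$ depends only on $\ell,\tau_\star,M_0,M_1,R,\Delta_0$.*

The condition on $\Delta_0$ always holds when $\ell(s)=o(s^2)$, which includes $(L_0,L_1)$-smoothness. For two standard models the additive term disappears.

**Corollary 11.** *(a) If $f$ is a convex quadratic with Hessian diagonal at most $L$, then $O((LR^2\log^2n/\varepsilon)^{1/3})$ gradients suffice for every $h$ and every $\varepsilon\le LR^2$.*

*(b) If $f$ is an average of logistic losses with features in $[-1,1]$, and $x_0=0$ minimizes $h$, then $O((1+R)(\log^2n/\varepsilon)^{1/3})$ gradients suffice for $\varepsilon<1$.*

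For the Lasso, $L$ is the largest squared column norm of the design matrix.

### 3.2 Objectives with quadratic growth

Suppose that every $x\in\operatorname{dom}F$ has a minimizer $x^\star$ with $F(x)-F^\star\ge\frac\mu2\|x-x^\star\|_1^2$. We then center the ball of phase $j$ at the input of that phase and give it radius $2\sqrt{\delta_j/\mu}$.

**Theorem 12.** *Under this condition and the hypotheses of Theorem 10, the restarted method reaches gap $\varepsilon\le\Delta_0/2$ with*

$$N_\varepsilon=O\bigg(T_{\ell,\mu}\log^{2/3}n+\Big(1+\frac{\ell(\tau_\star)\log^2n}{\mu}\Big)^{1/3}\log\frac{\Delta_0}\varepsilon\bigg),$$

*where $T_{\ell,\mu}$ is independent of $n$ and $\varepsilon$.*

## 4 QUADRATIC CURVATURE GROWTH AND BARRIERS

Logarithmic losses have curvature of order $\|\nabla f\|_\infty^2$. In that case $Q$ is bounded, and curvature on a sublevel set can be exponential in the gap. We avoid this cost by keeping the gradient bounded at every base point.

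Let $\ell(s)=L_0+s^2$, and let $\tau\ge\max\{\tau_\star,\sqrt{L_0}\}$ be known. Replace $h$ by the exact penalty

$$\widetilde h(x):=\min_u\{h(u)+2\tau\|x-u\|_1\}. \tag{6}$$

Since $\widetilde h$ is Lipschitz, any large partial derivative of $f$ provides a descent step. Queries stay in $\Omega$ but may now leave $\operatorname{dom}h$.

**Algorithm 2** Penalized cube-root method

**Require:** $x_0$, $R$, $\Delta_0$, $\tau$, and $\varepsilon$

1. Run the full method on $f+\widetilde h$ with target accuracy $\varepsilon/20$, applying line 2 below before every round.
2. While $\|\nabla f(x)\|_\infty>4\tau$, choose $i$ maximizing $|\partial_if(x)|$ and set $x\leftarrow x-e_i/(5\,\partial_if(x))$.
3. **Return** a minimizer $u$ in (6) at the final point $x$.

**Theorem 13.** *Let Assumptions 1 and 2 hold with $\ell(s)=L_0+s^2$ and $(M_0,M_1)=(1,0)$. For $\varepsilon\le\min\{1,\Delta_0\}$, Algorithm 2 returns $u$ with $F(u)-F^\star\le\varepsilon$ after*

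$$N_\varepsilon=O\Big(\Delta_0+(1+\tau R\log n)^{2/3}\big(\varepsilon^{-1/3}+\log(2+\Delta_0)\big)\Big)$$

*gradient calls.*

For example, the graphical Lasso has $f(X)=-\log\det X$ and $h(X)=\langle S,X\rangle+\lambda\sum_{ij}|X_{ij}|$. Use the basis $(e_ie_j^\top+e_je_i^\top)/2$, $i\le j$, and put $W=X^{-1}$. The partial derivatives are $-W_{ij}$, and the diagonal Hessian entries are $(W_{ii}W_{jj}+W_{ij}^2)/2\le\|\nabla f\|_\infty^2$. Theorem 13 thus applies with $\tau=\max_{ij}|S_{ij}|+\lambda$ and $L_0=\tau^2$.

On the simplex $\mathcal S_n:=\{x\ge0:\langle\mathbf 1,x\rangle=1\}$, all the inputs can be bounded in advance. A *barrier problem with parameters $(\nu,\omega)$* is defined as follows.

- The smooth part is $f(x)=\Phi(Ax)$. Here $\Phi$ is a standard self-concordant barrier of a regular cone $\mathcal K$, with $\Phi(ty)=\Phi(y)-\nu\log t$ and $\nu\ge1$.
- The linear map satisfies $Ae_i\in\mathcal K$ for all $i$, and $A\mathbf 1\in\operatorname{int}\mathcal K$.
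- The regularizer has $\operatorname{dom}h=\mathcal S_n$, and its values there lie in an interval of length $\omega$.

Poisson likelihood is the case $f(x)=-\sum_jc_j\log\langle a_j,x\rangle$, with nonzero $a_j\ge0$, positive integer counts $c_j$, and $\nu=\sum_jc_j$. D-optimal design in $\mathbb R^d$ is the case $f(x)=-\log\det\sum_ix_ia_ia_i^\top$, with $\nu=d$.

**Corollary 14.** *For $\varepsilon\le1$, every barrier problem can be solved to gap $\varepsilon$ with*

$$N_\varepsilon=O\Big((\nu+\omega)\log n+\big((\nu+\omega)\log n\big)^{2/3}\varepsilon^{-1/3}\Big).$$

*For Poisson likelihood and D-optimal design with $\omega=0$, the bound improves to*

$$N_\varepsilon=O\Big((\nu\log n)^{2/3}\big(\varepsilon^{-1/3}+\log(2+\nu\log n)\big)\Big).$$

## 5 ORACLE COMPLEXITY LOWER BOUNDS

We consider arbitrary deterministic methods that know $h$ and all class parameters. A method may query any point of $\mathbb R^n$. It receives the value and gradient of $f$, or learns that the point lies outside $\Omega$. After $k$ queries it outputs a point, which need not have been queried. Define

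$$\xi(k,n):=\min\Big\{\frac1k,\frac{\log^2n}{k^3}\Big\}.$$

**Theorem 15.** *Let $k\ge1$ and $n\ge(k+2)^3$, and fix a deterministic method that makes $k$ queries.*

*(a) For every $\ell$, $\tau\ge0$, and $R>0$, there is an instance with quadratic $f$ and $\tau_\star=\tau$ on which the output has gap at least $10^{-4}\ell(\tau)R^2\,\xi(k,n)$. The instance satisfies Assumption 1 and (1) with $\Delta_0=\ell(\tau)R^2\log^2n/k^2$.*

*(b) For every $\nu\ge3$, there is a barrier problem with parameters $(\nu,0)$ on which the output has gap at least $\min\{1/2,\,10^{-5}\nu^2\,\xi(k,n)\}$.*

Together with the upper bounds, this determines the complexity in high dimension.

**Corollary 16.** *(a) Fix $\ell,\tau,M_0,R,\Delta_0$. Consider instances with $M_1=0$ and $\tau_\star=\tau$, and suppose that $\Delta_0<\sup_sQ(s)$. Put $N:=(\ell(\tau)R^2\log^2n/\varepsilon)^{1/3}$. There is a constant $c_1$, depending only on the fixed parameters, such that the deterministic minimax complexity is $\Theta(N)$ whenever $c_1\log n\le N\le n^{1/3}$.*

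*(b) For barrier problems with parameters $(\nu,0)$ and $\nu\ge3$, put $N:=(\nu\log n)^{2/3}\varepsilon^{-1/3}$. There is a universal constant $c_2$ such that the deterministic minimax complexity is $\Theta(N)$ whenever $c_2\nu\log n\le N\le n^{1/3}$.*

## 6 CONCLUSION

In the 1-norm, the curvature $\ell(\tau_\star)$ at the solution still governs composite optimization, but Hessian stability changes the exponent. For self-concordant objectives, the optimal leading term is $(\ell(\tau_\star)R^2\log^2n/\varepsilon)^{1/3}$.

These results concern oracle calls. Each step solves auxiliary convex programs, and we claim no improvement in arithmetic cost. The lower bounds cover deterministic methods on the full classes, and the hard barrier is not a Poisson or design instance. We do not know whether the factor $(1+M_1R)^{1/3}$ or the additive terms are necessary.

## AI DISCLOSURE

An AI system produced the results and text of this paper. The proofs have not been machine-checked.

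## A TECHNICAL PROOFS

### A.1 Proof of Lemma 3

Taylor's formula gives $D_f(x+d,x)=\int_0^1(1-t)\|d\|_{x+td}^2\,dt$. Put $\bar\sigma=\max\{1,\sigma\}$. For $t<1/\bar\sigma$, Assumption 2 bounds the integrand below by $(1-t\bar\sigma)^3\|d\|_x^2$. Integration proves (a).

Now let $\sigma\le1/4$ and $H=\nabla^2f(x)$. We have $(1-\sigma)^{-2}\le1+4\sigma$ and $(1-\sigma)^2\ge1-4\sigma$. Therefore

$$-4\sigma H\preceq\nabla^2f(x+td)-H\preceq4\sigma H,\qquad0\le t\le1.$$

The Hessian on the segment is at most $2H$, which gives the first claim of (b). The display also implies $|\langle(\nabla^2f(x+td)-H)d,d'\rangle|\le4\sigma\|d\|_x\|d'\|_x$. Integrating in $t$ gives the second claim. □

### A.2 Proof of Lemma 4

Let $\phi:=D_f(\cdot,x^\star)$. This function is convex and nonnegative, and $\nabla\phi=\nabla f-g_\star$. Since $-g_\star\in\partial h(x^\star)$, we have $\phi(x)\le F(x)-F^\star$.

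Suppose that $\|\nabla\phi(x)\|_\infty\ge s$. Then some $y$ on the segment from $x^\star$ to $x$ has $\|\nabla\phi(y)\|_\infty=s$, and convexity gives $\phi(y)\le\phi(x)$. Choose a signed coordinate vector $e$ with $\langle\nabla\phi(y),e\rangle=-s$. Put $L=\ell(\tau_\star+2s)$.

Let $[0,t_1)$ be the maximal interval on which $y+te\in\Omega$ and $\|\nabla\phi(y+te)\|_\infty<2s$. On this interval all Hessian entries are bounded by $L$, so $\|\nabla\phi(y+te)\|_\infty\le s+Lt$. By Assumption 2, these points also stay a fixed positive distance from the complement of $\Omega$. Hence $t_1\ge s/L$.

For $t<s/L$ it follows that $0\le\phi(y+te)\le\phi(y)-st+Lt^2/2$. Letting $t\to s/L$ gives $\phi(y)\ge Q(s)$, a contradiction. □

### A.3 Proof of Theorem 5

By translation and scaling, assume $c=0$ and $R=1$.

For a scalar $w\ge1/n$, the two pieces of $U(\cdot,w)$ have equal values and derivatives at $|u|=w$. Away from zero, the second derivative is $1/\max\{w,|u|\}$. At zero the derivative jumps upward by $2\log(nw)\ge0$. Thus $U(\cdot,w)$ is even and strictly convex, and it is $(1/w')$-strongly convex on $[-w',w']$ for every $w'\ge w$. In particular, (2) is well defined.

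We claim that $z_t$ minimizes $U(\cdot,w_t)$ on $C_t$. This is clear for $t=0$. For $t\ge1$, a weight changes only if $w_{t,i}=|z_{t,i}|>w_{t-1,i}$. In that case the old and new scalar functions have the same value and derivative at $z_{t,i}$. Hence $U(\cdot,w_t)$ and $U(\cdot,w_{t-1})$ have the same value and the same directional derivatives at $z_t$. The claim follows by convexity.

Both $z_t$ and $z_{t+1}$ belong to $C_t$ and to the box $\{z:|z_i|\le w_{t+1,i}\text{ for all }i\}$. Strong convexity on this box gives

$$U(z_{t+1},w_{t+1})=U(z_{t+1},w_t)\ge U(z_t,w_t)+\sum_i\frac{(z_{t+1,i}-z_{t,i})^2}{2w_{t+1,i}}.$$

Initially $U(z_0,w_0)=-1/2$. Since $|z_{T,i}|\le w_{T,i}\le1$ and $\|z_T\|_1\le1$, we also have

$$U(z_T,w_T)\le\log n+\frac12-\frac12\|w_T\|_1.$$

Put $S_i:=(\sum_{t\le T}(z_{t,i}-z_{t-1,i})^2)^{1/2}$. Summing over $t$ and using $w_t\le w_T$ yields

$$\sum_iS_i\le\sum_i\Big(\frac{S_i^2}{2w_{T,i}}+\frac{w_{T,i}}2\Big)\le1+\log n.\qquad\square$$

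### A.4 Proof of Lemma 6

Write $H=\nabla^2f(x)$. Every $d\in B-x$ satisfies $\|d\|_1\le R_x$ and $\|d\|_x\le G$. By (4) and Lemma 3(b), the probes lie in $\Omega$ and

$$|\langle y_s-Hd_s,d\rangle|\le\frac{\gamma^2}{2s^2}\qquad\text{for all }d\in B-x. \tag{7}$$

(a) The matrix $\widehat\Gamma_t-\Gamma_t-2\gamma^2I$ has $2s-1$ entries whose larger index is $s$. By (7), its squared Frobenius norm is at most $\sum_{s\ge1}(2s-1)\gamma^4/(4s^4)\le\gamma^4$. This proves (a).

(b) Let $\zeta^\top\widehat\Gamma_t\zeta\le1$. Part (a) gives $\|\sum_s\zeta_sd_s\|_x\le1$ and $\|\zeta\|_2\le1/\gamma$. By (7) and Cauchy–Schwarz,

$$\Big|\sum_{s\le t}\zeta_s\langle y_s-Hd_s,d\rangle\Big|\le\gamma\qquad\text{for all }d\in B-x. \tag{8}$$

Consequently $p_t(d)\le\|d\|_x+\gamma$ on $B-x$.

Let $x^\star\in B$ be a minimizer and put $a=\|x^\star-x\|_x$. We claim that

$$D_f(x^\star,x)\ge\theta a-\delta/4. \tag{9}$$

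This is immediate if $a\le\delta/(4\theta)$. Otherwise, Lemma 3(a) gives

$$D_f(x^\star,x)\ge\frac{a^2}{4(K_\delta+M_0a)}\ge\frac{\theta a}{16K_\delta\theta^2/\delta+4M_0\theta}\ge\theta a,$$

because (3) implies $K_\delta\theta^2/\delta=1/64$ and $M_0\theta\le1/8$.

Finally, $\psi(x^\star)=F^\star-F(x)-D_f(x^\star,x)$. If $F(x)-F^\star\ge\delta$, then (9) yields

$$\psi(x^\star)+\theta p_{t-1}(x^\star-x)\le-\delta+\frac\delta4+\frac\delta{32}\le-\frac{2\delta}3.$$

(c) Put $d=\sum_s\lambda_sd_s$. Part (a) gives $\|d\|_x\le\rho$. The step satisfies $\alpha\le1/(32K_\delta)$ and $\alpha\rho\le\theta/2$. Thus $x+\alpha d$ is a convex combination of points in $B\cap\operatorname{dom}h$, and

$$M_0\|\alpha d\|_x+M_1\|\alpha d\|_1\le\frac1{16}+\frac1{32}<\frac14.$$

In particular $x+\alpha d\in\Omega$. By Lemma 3(b), convexity of $\psi$, the identity $\psi(x)=0$, and the acceptance test,

$$F(x+\alpha d)-F(x)\le-\alpha\Big(\frac\delta4+\theta\rho\Big)+\alpha^2\rho^2\le-\frac{\theta^2}2+\frac{\theta^2}4=-\frac\delta{256K_\delta}.\qquad\square$$

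### A.5 Proof of Lemma 7

With $H=\nabla^2f(x)$, define the linearly independent vectors

$$b_s:=(H^{1/2}d_s,\ \sqrt3\,\gamma e_s)\in\mathbb R^n\times\mathbb R^t,\qquad s=1,\dots,t.$$

Their Gram matrix is $\Gamma_t+3\gamma^2I$. Let $P_s$ be the orthogonal projection onto the span of $b_1,\dots,b_s$, with $P_0=0$. Gram–Schmidt orthogonalization gives $b_s=P_{s-1}b_s+r_sq_s$, where the $q_s$ are orthonormal and $r_s>0$.

*The cuts control the projected parts.* For $s\ge2$,

$$\|P_{s-1}b_s\|_2=\max\Big\{\sum_{j<s}\zeta_j\langle Hd_j,d_s\rangle:\ \zeta^\top(\Gamma_{s-1}+3\gamma^2I)\zeta\le1\Big\}.$$

By Lemma 6(a), every such $\zeta$ is feasible in the definition of $p_{s-1}$. Hence (8) gives $\|P_{s-1}b_s\|_2\le p_{s-1}(d_s)+\gamma$, and this also holds for $s=1$. Since $z_s$ satisfies the cut made at step $s$,

$$\psi(z_s)+\theta\|P_{s-1}b_s\|_2\le-\frac{2\delta}3+\frac\delta{32}. \tag{10}$$

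*Averaging reduces the residuals.* Put $\bar r:=(\sum_{s\le t}r_s^{-2})^{-1/2}$ and choose the probability vector $\lambda_s=\bar r^2/r_s^2$. Orthogonality gives $\|\sum_s\lambda_sr_sq_s\|_2=\bar r$. Therefore

$$(\lambda^\top\widehat\Gamma_t\lambda)^{1/2}\le\Big\|\sum_s\lambda_sb_s\Big\|_2\le\sum_s\lambda_s\|P_{s-1}b_s\|_2+\bar r.$$

By (10), the minimum in line 5 is at most $-2\delta/3+\delta/32+\theta\bar r$. Rejection thus implies

$$\theta\bar r>\Big(\frac23-\frac1{32}-\frac14\Big)\delta>\frac{3\delta}8. \tag{11}$$

*The movement of the centers bounds the residuals.* For $s\ge2$ we have $q_s\perp b_{s-1}$, so $r_s=\langle q_s,b_s-b_{s-1}\rangle$. Set $a_{s,i}:=\langle q_s,(H^{1/2}e_i,0)\rangle$. Then

$$r_s\le\sum_ia_{s,i}(z_{s,i}-z_{s-1,i})+\sqrt6\,\gamma.$$

Bessel's inequality gives $\sum_sa_{s,i}^2\le H_{ii}\le L$ for each $i$. Put $m=t-1$. Summing over $s$ and applying Cauchy–Schwarz separately in each coordinate gives

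$$\sum_{s=2}^tr_s\le\sqrt L\,\Sigma+\sqrt6\,\gamma m.$$

By convexity of $r\mapsto r^{-2}$, we have $\sum_{s=2}^tr_s^{-2}\ge m^3(\sum_{s=2}^tr_s)^{-2}$. Hence

$$\theta\bar r\le\frac{\theta\sqrt L\,\Sigma}{m^{3/2}}+\sqrt6\,\theta\gamma\le\frac{\theta\sqrt L\,\Sigma}{m^{3/2}}+\frac\delta8.$$

Comparison with (11) yields $m^3\le16\theta^2L\Sigma^2/\delta^2=L\Sigma^2/(4K_\delta\delta)$. □

### A.6 Proof of Proposition 8

Theorem 5 gives $\Sigma\le\Lambda R$ in Lemma 7, so every round is finite. By Lemma 6(c), there are at most $512K_\delta$ accepted steps. The phase therefore ends after $J\le513K_\delta$ rounds, with $C=\emptyset$.

Suppose that the output had gap at least $\delta$. By monotonicity, so would every earlier base point. Lemma 6(b) would then keep a minimizer in $C$, a contradiction.

Let round $j$ compute $t_j$ centers, so that it uses $t_j+1$ gradients. Let $S_{j,i}^2$ be the sum of squared increments of coordinate $i$ between consecutive centers of that round, and put $\Sigma_j=\sum_iS_{j,i}$. If $t_j\ge3$, then step $t_j-1$ was rejected. In all cases, Lemma 7 gives

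$$t_j+1\le3+\Big(\frac{L\Sigma_j^2}{4K_\delta\delta}\Big)^{1/3}.$$

Different rounds use disjoint increments of one sequence of centers. Minkowski's inequality and Theorem 5 give

$$\Big(\sum_j\Sigma_j^2\Big)^{1/2}\le\sum_i\Big(\sum_jS_{j,i}^2\Big)^{1/2}\le\Lambda R.$$

By Hölder's inequality, the total number of calls is at most

$$3J+J^{2/3}\Big(\frac{LR^2\Lambda^2}{4K_\delta\delta}\Big)^{1/3}.$$

Since $J\le513K_\delta$ and $513^2/4<41^3$, this is at most (5). □

### A.7 Proof of Theorem 10

Write $L_\star=\ell(\tau_\star)$ and $K=1+2M_1R$. Choose $s_0$ with $\Delta_0<Q(s_0)$. The objective never increases between base points, so Lemma 4 bounds the curvature at all of them by $\ell(\tau_\star+s_0)$. By induction, Proposition 8 applies to every phase, and the final gap is at most $\varepsilon$.

Choose $s_1>0$ with $\ell(\tau_\star+s_1)\le2L_\star$. Then choose $\bar\delta>0$ such that

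$$2\bar\delta<Q(s_1),\qquad M_0^2\bar\delta\le1,\qquad K^2\bar\delta\le L_\star R^2.$$

By (5), the phases with $\delta_j>\bar\delta$ cost $O(T_\ell\Lambda^{2/3})$ in total, where

$$T_\ell:=\sum_{j\ge1:\ \delta_j>\bar\delta}\bigg[K_{\delta_j}+\Big(\frac{K_{\delta_j}\ell(\tau_\star+s_0)R^2}{\delta_j}\Big)^{1/3}\bigg].$$

This finite sum does not depend on $n$ or $\varepsilon$.

In a phase with $\delta_j\le\bar\delta$, Lemma 4 allows $L=2L_\star$. Moreover, $K_{\delta_j}\le2K$ and $K\le(KL_\star R^2/\delta_j)^{1/3}$. Such a phase costs $O((KL_\star R^2\Lambda^2/\delta_j)^{1/3})$. These bounds grow geometrically, and the last $\delta_j$ exceeds $\varepsilon/2$. Summing proves the theorem. □

### A.8 Proof of Corollary 11

(a) Let $x_1$ minimize over $B$ the model $\psi$ based at $x_0$. Then

$$F(x_1)\le F(x_0)+\psi(x_1)+\frac{LR^2}2\le F(x_0)+\psi(x^\star)+\frac{LR^2}2\le F^\star+\frac{LR^2}2.$$

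Run the phases from $x_1$ on the same ball, with $\ell\equiv L$ and $\Delta_0=2LR^2$. Here $K_{\delta_j}=1$ and $\delta_j\le LR^2$. Hence (5) is $O((LR^2\Lambda^2/\delta_j)^{1/3})$, and the geometric sum gives the claim.

(b) We may take $\ell\equiv1/4$ and $\Delta_0=1$, since $f\ge0$, $f(0)=\log2$, and $0$ minimizes $h$. Now $K_{\delta_j}=1+R$, so (5) is $O((1+R)(\Lambda^2/\delta_j)^{1/3})$. Sum over $j$. □

### A.9 Proof of Theorem 12

The input of phase $j$ has gap at most $2\delta_j$. By the growth condition, its ball contains a minimizer. Proposition 8 bounds the cost of the phase by

$$O\big(K_{\delta_j}+(K_{\delta_j}L\Lambda^2/\mu)^{1/3}\big),\qquad K_{\delta_j}=1+4M_1\sqrt{\delta_j/\mu}+M_0^2\delta_j.$$

As in A.7, $L=\ell(\tau_\star+s_0)$ is valid in every phase. Below a threshold for $\delta_j$ that is independent of $n$ and $\varepsilon$, we have $K_{\delta_j}\le2$ and may take $L=2\ell(\tau_\star)$. The finitely many earlier phases give the term $T_{\ell,\mu}\Lambda^{2/3}$. There are at most $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ remaining phases. □

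### A.10 Proof of Theorem 13

*The penalty is exact.* Since $-g_\star\in\partial h(x^\star)$ and $\|g_\star\|_\infty\le\tau$, all $x,u$ satisfy

$$h(u)+2\tau\|x-u\|_1\ge h(x^\star)-\langle g_\star,x-x^\star\rangle+\tau\|x-u\|_1.$$

The minimum in (6) is therefore attained. The function $\widetilde h$ is finite, convex, $2\tau$-Lipschitz in the 1-norm, and at most $h$. Put $\widetilde F=f+\widetilde h$. For a minimizer $u$ in (6), convexity of $f$ gives

$$\widetilde F(x)\ge F^\star+\tau\|x-u\|_1. \tag{12}$$

Thus $x^\star$ minimizes $\widetilde F$ with value $F^\star$, and (1) holds for $\widetilde F$.

*There are few coordinate steps.* Suppose that $s=\|\nabla f(x)\|_\infty>4\tau$. The coordinate step $d$ has $\|d\|_1=1/(5s)$. Since $L_0\le\tau^2<s^2/16$, we have $\|d\|_x^2\le17/400<1/16$. Lemma 3(b) yields

$$\widetilde F(x+d)-\widetilde F(x)\le-\frac15+\frac{2\tau}{5s}+\frac{17}{400}<-\frac1{20}.$$

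The entire run therefore contains at most $20\Delta_0$ coordinate steps, each costing one gradient.

*The phases have bounded curvature.* Every base point has $\|\nabla f\|_\infty\le4\tau$. By Remark 9, Proposition 8 applies with $L=17\tau^2$ and $K_\delta=1+\delta$. Put $V=1+\tau R\Lambda$. The $O(\log(2+\Delta_0))$ phases with $\delta_j\ge1$ cost $O(\delta_j+V^{2/3})$ each. Every later phase costs $O(V^{2/3}\delta_j^{-1/3})$. Summing gives the stated complexity.

*The output is feasible.* Let $\varepsilon'=\varepsilon/20$. The final point $x$ is a base point with $\widetilde F(x)-F^\star\le\varepsilon'$. By (12), $\|u-x\|_1\le\varepsilon'/\tau$, so $\|u-x\|_x\le\sqrt{17}\,\varepsilon'<1/4$. Hence $u\in\Omega$, and Lemma 3(b) gives

$$F(u)-\widetilde F(x)=f(u)-f(x)-2\tau\|u-x\|_1\le2\varepsilon'+17(\varepsilon')^2\le3\varepsilon'.$$

Therefore $F(u)-F^\star\le4\varepsilon'\le\varepsilon$. □

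### A.11 Proof of Corollary 14

We use two standard properties of logarithmically homogeneous self-concordant barriers (Nesterov & Nemirovskii, 1994, Section 2.3). For $y\in\operatorname{int}\mathcal K$ and $v\in\mathcal K$,

$$\langle\nabla\Phi(y),y\rangle=-\nu,\qquad\langle\nabla^2\Phi(y)v,v\rangle^{1/2}\le-\langle\nabla\Phi(y),v\rangle.$$

Taking $v=Ae_i$ shows that $\partial_if\le0$ and $\partial_{ii}^2f\le(\partial_if)^2$. Thus Theorem 13 applies with $L_0=1$.

A minimizer exists because $F$ is closed and proper and $\mathcal S_n$ is compact. Optimality gives $\langle-g_\star,e_i-x^\star\rangle\le h(e_i)-h(x^\star)\le\omega$, so $\tau_\star\le\nu+\omega$. The barycenter $x_0=\mathbf 1/n$ dominates $x^\star/n$ coordinatewise, so $f(x_0)\le f(x^\star)+\nu\log n$. Taking $R=2$, $\tau=\nu+\omega$, and $\Delta_0=(\nu+\omega)\Lambda$ proves the first bound.

For unregularized Poisson likelihood and D-optimal design, consider the iteration $x_i\leftarrow-x_i\partial_if(x)/\nu$ started at the barycenter. The average of its first $k$ iterates has gap at most $\nu\log n/k$ (Zhao, 2022; Cohen et al., 2019). Use this average as $x_0$, with $k=\lceil\sqrt{\nu\Lambda}\rceil$. Theorem 13 with $\Delta_0=\sqrt{\nu\Lambda}$ gives the second bound. □

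### A.12 Proof of Theorem 15

Put $m=k+1$ and $\beta=\min\{1/2,\log n/(6m)\}$. Then

$$\beta^2/m\ge\xi(k,n)/288. \tag{13}$$

Denote the queries by $x_1,\dots,x_k$ and the output by $x_m$.

*Construction.* Set $v_0=\beta\mathbf 1$ and $I_0=\{1,\dots,n\}$. After the method announces $x_s$, choose $v_s$ to be a vertex of the polytope

$$\big\{v\in[-1,\beta]^n:\ v_i=0\text{ for }i\notin I_{s-1},\ \ \langle v,\mathbf 1\rangle=\langle v,x_1\rangle=\dots=\langle v,x_s\rangle=0\big\}.$$

This polytope contains $0$, so it has a vertex. Let $I_s=\{i\in I_{s-1}:v_{s,i}=\beta\}$. Finally, let $E$ be the $m\times n$ matrix whose row $s$ is $v_s-v_{s-1}$.

For $s>t$, both $v_s$ and $v_{s-1}$ are orthogonal to $x_t$, so $(Ex_t)_s=0$. Thus $Ex_t$ and $E^\top Ex_t$ depend only on $x_t$ and $v_0,\dots,v_t$. For both objectives below, these two vectors and $\langle\mathbf 1,x_t\rangle$ determine the oracle answer. Each answer can therefore be given as soon as $v_t$ is chosen, and it agrees with the final instance.

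*Some coordinate survives.* At a vertex, at most $s+1$ coordinates in $I_{s-1}$ lie strictly between $-1$ and $\beta$. Since the coordinates sum to zero, at most $\beta|I_{s-1}|$ of them equal $-1$. Hence

$$|I_s|\ge(1-\beta)|I_{s-1}|-(s+1).$$

We have $1-\beta\ge4^{-\beta}$, $\beta m\le(\log n)/6$, and $n\ge(m+1)^3$. It follows that

$$|I_m|\ge4^{-\beta m}n-m(m+1)\ge n^{3/4}-m(m+1)>0.$$

Fix $i_\star\in I_m$. Then $Ee_{i_\star}=0$.

*The columns are short.* For $i\notin I_m$, the sequence $v_{0,i},\dots,v_{m,i}$ stays at $\beta$, takes one value $a\in[-1,\beta)$, and is zero afterwards. Therefore

$$\|Ee_i\|_2^2\le(\beta-a)^2+a^2\le4.$$

*The output has a large residual.* The entries of $Ex_m$ sum to $\langle v_m-v_0,x_m\rangle=-\beta\langle\mathbf 1,x_m\rangle$. By Cauchy–Schwarz,

$$\|Ex_m\|_2^2\ge\frac{\beta^2}{m}\langle\mathbf 1,x_m\rangle^2. \tag{14}$$

*Proof of (a).* Let $h$ be the indicator of $(R/2)\mathcal S_n$, let $x_0$ be the barycenter of this set, and define

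$$f(x)=\frac{\ell(\tau)}8\|Ex\|_2^2-\tau\langle\mathbf 1,x\rangle.$$

The Hessian diagonal is at most $\ell(\tau)$. Since $\partial_{i_\star}f\equiv-\tau$, we have $\|\nabla f\|_\infty\ge\tau$ everywhere. Thus Assumption 1 holds.

The point $x^\star=(R/2)e_{i_\star}$ is optimal, with $\nabla f(x^\star)=-\tau\mathbf 1$ and $\|x_0-x^\star\|_1\le R$. Since $E\mathbf 1=(-\beta n,0,\dots,0)$, the initial gap is $\ell(\tau)R^2\beta^2/32\le\ell(\tau)R^2\log^2n/k^2$.

An infeasible output has infinite gap. By (13) and (14), a feasible output has gap at least

$$\frac{\ell(\tau)R^2\beta^2}{32m}\ge10^{-4}\ell(\tau)R^2\,\xi(k,n).$$

*Proof of (b).* On the interior of the cone $\mathcal K=\{(s,u):\|u\|_2\le s\}$, define

$$\Phi(s,u):=\min_{\|u\|_2<t<s}\big\{-(\nu-2)\log(s-t)-\log(t^2-\|u\|_2^2)\big\}.$$

For $\nu\ge3$, the expression in braces is standard self-concordant in $(s,t,u)$ and has a positive definite Hessian. Partial minimization of such a function preserves self-concordance when the minimum is attained (Nesterov, 2018, Section 5.1). Also, $\Phi(as,au)=\Phi(s,u)-\nu\log a$ for $a>0$.

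Let $f(x)=\Phi(2\langle\mathbf 1,x\rangle,Ex)$, and let $h$ be the indicator of $\mathcal S_n$. Since $\|Ee_i\|_2\le2$ and $\|E\mathbf 1\|_2<2n$, this is a barrier problem with parameters $(\nu,0)$. The function $\Phi$ depends on $u$ only through its norm, so the oracle answers have the form required above.

The function $\chi(t):=-(\nu-2)\log(2-t)-2\log t$ is minimized at $t_0=4/\nu$. Since $-\log(1-a)\ge a$,

$$\Phi(2,u)\ge\inf_{0<t<2}\Big\{\chi(t)+\frac{\|u\|_2^2}{t^2}\Big\}.$$

Hence $F^\star=\chi(t_0)$, attained at $e_{i_\star}$. For $t\le2t_0$, the term $\|u\|_2^2/t^2$ is at least $\nu^2\|u\|_2^2/64$. For $t\ge2t_0$, convexity of the first term of $\chi$ and $\chi'(t_0)=0$ give

$$\chi(t)-\chi(t_0)\ge2\Big(\frac t{t_0}-1-\log\frac t{t_0}\Big)\ge2(1-\log2)>\frac12.$$

A feasible output therefore has gap at least $\min\{1/2,\nu^2\|Ex_m\|_2^2/64\}$. Equations (13) and (14) complete the proof. □

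### A.13 Proof of Corollary 16

(a) For large enough $c_1$, the additive term in Theorem 10 is at most $N$. This gives the upper bound. For the lower bound, take $k=\lfloor N/22\rfloor$. Increasing $c_1$ if necessary ensures that $k\ge\max\{1,\log n\}$, that $k+2\le N\le n^{1/3}$, and that $\ell(\tau)R^2\log^2n/k^2\le\Delta_0$. The instance of Theorem 15(a) then belongs to the class. Its gap after $k$ queries is at least $10^{-4}\cdot22^3\varepsilon>\varepsilon$.

(b) For large enough $c_2$, the condition $N\ge c_2\nu\log n$ implies $\varepsilon<1/2$, and Corollary 14 gives $N_\varepsilon=O(N)$. It also implies that $k=\lfloor N/47\rfloor$ satisfies $k\ge\max\{1,\log n\}$ and $k+2\le N\le n^{1/3}$. By Theorem 15(b), the gap after $k$ queries is at least $\min\{1/2,\,10^{-5}\cdot47^3\varepsilon\}>\varepsilon$. □
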